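\documentclass[a4paper,UKenglish]{lipics}
\usepackage{microtype}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\hL}{\widehat{\Lambda}}
\newcommand{\tr}{\operatorname{tr}}

\title{The budget of randomness needed by multivariate nonlinear embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The budget of randomness needed by multivariate nonlinear embeddings}
\authorrunning{Claude}
\Copyright{Claude}

\begin{document}

\maketitle

\begin{abstract}
The $\mathcal{P}$-model of Choromanski and Fagan builds $m$ Gaussian rows in $\R^n$ linearly from a budget of $t$ Gaussian variables, and uses them to estimate nonlinear functions of $k$ datapoints. We ask how reliable such an estimate can be for a given budget. For fixed accuracy, $t\ge 2n$ and $2\le k\le\min(m,n)$, we prove that the best worst-case failure probability $\delta$ satisfies
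\[
\ln(1/\delta)\asymp\min\Big\{m,\ \frac{t}{k},\ \frac{tm}{nk}\ln k\Big\}
\]
up to an additive constant. When the third term is the smallest we also find the leading constant. For example, for $k=m$, a fixed ratio $t/n$ and large $n$, the optimum is $\delta=m^{-t/n+o(1)}$. The exponential tails of the unstructured matrix are attainable exactly from a budget of order $km+nk/\ln k$. This is less than the order $km+nk$ needed to keep the covariance of the projections bounded, so the upper bound cannot come from near-orthogonality alone. We also determine the value of additional random bits, such as those spent on preprocessing.
\end{abstract}

\section{Introduction}

Many similarity measures in machine learning are expectations of a nonlinear function of a few Gaussian projections, and are estimated by averaging over the rows of a Gaussian matrix \cite{RR}. Structured matrices generate these rows from far fewer independent variables. They save time and space, but they make the rows dependent.

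Choromanski and Fagan \cite{CF} placed many such constructions in one framework, the $\mathcal{P}$-model, which has two distinctive parameters. The first is the \emph{budget of randomness} $t$: every entry of the $m\times n$ matrix is a linear form in $t$ independent Gaussians. It ranges from $t=n$ for circulant matrices to $t=mn$ for unstructured ones. The second is the \emph{arity} $k$: the estimated function may involve $k$ datapoints rather than two. They give sufficient conditions for concentration when $n$ is large enough, and they argue from examples that a larger budget improves the estimate.

This leaves open how much budget is necessary, and how the answer depends on the arity. We determine both. Let $\delta^*$ be the smallest failure probability that a $\mathcal{P}$-model can guarantee, at accuracy $\epsilon$, for every $[0,1]$-valued function of arity $k$. The model may be selected using $b$ fair coins. In the range stated in Theorem~\ref{thm:main},
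\begin{equation}\label{eq:intro}
\ln\frac1{\delta^*}\ \asymp\ \min\Big\{\epsilon^2m,\quad \frac{\epsilon^2t}{k},\quad b+\frac tn\max\Big(1,\frac{\epsilon m}{k}\Big)\ln k\Big\}
\end{equation}
up to an additive constant. When $b=0$, $\epsilon$ is fixed, $k\to\infty$ and the third term is of smaller order than the other two, that term is asymptotically exact (Theorem~\ref{thm:sharp}). Arities above $m$ are treated in Theorem~\ref{thm:high}.

Three consequences stand out. First, no preprocessing can compensate for a budget of smaller order than $km$. Second, a coin can be worth much more than a Gaussian: for $k=m$, one coin adds as much to the third term as $n/\ln m$ Gaussians do. Third, without coins the exponential tails of independent rows appear at $t\asymp km+nk/\ln k$. If $n\ge m\ln k$, then at this budget \emph{every} model has inputs on which the covariance of the $mk$ projections has norm $\Omega(\ln k)$. A good model works in spite of these correlations, because a single function, applied to all rows, cannot exploit them.

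Earlier analyses of structured nonlinear embeddings give guarantees for particular families of matrices. Most concern $k=2$; see \cite{LSS,CS,DS} and, more recently, \cite{MSW,KN}. The closest results for larger $k$ are those of \cite{CF} and of Bojarski et al.\ \cite{Spin}, which rest on the near-orthogonality of the $mk$ projections. We know of no earlier lower bound on the budget in terms of the arity, and of no earlier guarantee below the threshold for bounded covariance. The discrete counterpart of our question is the randomness complexity of averaging samplers. The first term of \eqref{eq:intro} is the sampling bound of Canetti, Even and Goldreich \cite{CEG}. When random bits may be processed arbitrarily, $O(\ell+\log(1/\delta))$ of them suffice for functions on $\{0,1\}^\ell$ \cite{Zuc}, so dimension and confidence have additive costs. Formula \eqref{eq:intro} shows that under linear recycling these costs multiply once the arity is high.

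Our upper bound starts from the geometric Brascamp--Lieb inequality \cite{Ball,Barthe,CDP}, used in the manner of tail bounds for read-$k$ families \cite{GLSS}. That inequality alone misses the factor $\ln k$. To gain it, we condition on a few directions of the budget that carry the large correlations, and we remove from the function a part of low arity. Conditioning to reduce correlations is familiar from \cite{BRS,Eldan}, and the removal is an energy increment argument as in the weak regularity lemma \cite{FK}. The new step is to combine them: after the removal, the conditioned directions rarely have a noticeable effect on a row.

The results concern randomness only. The lower bounds apply to all models, including the fast ones, but the models that attain them are dense and we claim no speed-up for them.

The remaining parts are the following:
\begin{itemize}
\item Section~\ref{sec:model} formulates the problem and describes the obstructions and the optimal models,
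\item Section~\ref{sec:results} states the results,
\item the Appendix proves the three theorems.
\end{itemize}

\section{Recycling Gaussians for multivariate functions}\label{sec:model}

\subsection{Problem formulation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\Pi_V$ for the orthogonal projection onto $V$. The letters $c,C$ denote positive constants that may change from line to line. They are universal unless we say otherwise.

A \emph{model} is a sequence $\mathcal{P}=(\bP_1,\dots,\bP_m)$ of $t\times n$ matrices with $\bP_i^\top\bP_i=\mathbf{I}_n$. These are the $\mathcal{P}$-models of \cite{CF} that satisfy the normalization and orthogonality conditions assumed there. Given a budget $\bg\sim\mathcal{N}(0,\mathbf{I}_t)$, the rows of the structured matrix are $\ba^i=\bP_i^\top\bg$. Each of them is standard Gaussian. Throughout, $r=t/n$.

The quantity to be estimated is
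\[
\Lambda_f(\mathbf{v}^1,\dots,\mathbf{v}^k)=\E\,\beta\big(f(\langle\bx,\mathbf{v}^1\rangle),\dots,f(\langle\bx,\mathbf{v}^k\rangle)\big),\qquad \bx\sim\mathcal{N}(0,\mathbf{I}_n),
\]
where $f$ and $\beta$ are measurable and $\beta$ takes values in $[0,1]$. The possible integrands form the class $\cF_k$ of measurable $F:\R^n\to[0,1]$ that depend only on $\Pi_V\bx$, for some subspace $V$ of dimension at most $k$. As in all the examples of \cite{CF}, the rows are aggregated by averaging. We put
\[
\Lambda[F]=\E F(\bx),\qquad \hL[F]=\frac1m\sum_{i=1}^mF(\ba^i).
\]

\begin{definition}(Optimal failure probability)
A \emph{scheme with $b$ coins} is a list of $2^b$ models, one of which is chosen uniformly at random and independently of $\bg$. Its failure probability is
\[
\delta=\sup_{F\in\cF_k}\PP\big[\,|\hL[F]-\Lambda[F]|>\epsilon\,\big].
\]
We denote by $\delta^*=\delta^*(n,m,t,b,k,\epsilon)$ the infimum of $\delta$ over all such schemes.
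\end{definition}

The algorithm of \cite{CF} first multiplies the data by $\mathbf{D}_1\mathbf{H}\mathbf{D}_0$, where $\mathbf{H}$ is a normalized Hadamard matrix and $\mathbf{D}_0,\mathbf{D}_1$ are random diagonal sign matrices. This replaces $\bP_i$ by $\bP_i\mathbf{D}_1\mathbf{H}\mathbf{D}_0$, so that algorithm is a scheme with $b=2n$.

\subsection{Three obstructions}

Each term of \eqref{eq:intro} is the cost of one way to fail.

\medskip\noindent\textbf{1. Sampling noise.}
Even independent rows fail with probability $e^{-O(\epsilon^2m)}$.

\medskip\noindent\textbf{2. Dilation of the budget.}
Multiplying $\bg$ by $1+C\epsilon/\sqrt k$ dilates all rows at once. This has likelihood cost $e^{-O(\epsilon^2t/k)}$, and the length of a $k$-dimensional projection detects it. Coins do not help.

\medskip\noindent\textbf{3. Drift of the budget.}
Shifting $\bg$ by $\theta\bu$, for a typical unit vector $\bu$, has cost $e^{-\theta^2/2}$ and moves each row by about $\theta/\sqrt r$. Different rows move in different directions. A function of arity $k$ can monitor $k$ of these directions, but to keep its mean small it must ignore moves shorter than $\sqrt{2\ln k}$. Thus $k$ rows can be corrupted with probability about $k^{-r}$. Corrupting $\epsilon m$ rows leads to the exponent
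\begin{equation}\label{eq:Delta}
\Delta=\frac tn\max\Big(1,\frac{\epsilon m}{k}\Big)\ln k.
\end{equation}

\subsection{The construction}

\begin{definition}(Load of a model)
For a subspace $V\subseteq\R^n$ let $\bM_V=\sum_{i}\bP_i\Pi_V\bP_i^\top$. The \emph{load} at arity $\ell$ is $\lambda_\ell=\sup_{\dim V\le\ell}\|\bM_V\|$.
\end{definition}

The nonzero eigenvalues of $\bM_V$ are those of the covariance matrix of $(\Pi_V\ba^1,\dots,\Pi_V\ba^m)$. We will need to control the number of large eigenvalues as well as the largest one.

\begin{definition}(Regular models)
Let $C_0\ge48$ be the universal constant from Lemma~\ref{lem:haar}. A model is \emph{regular} if it has the following properties.
\begin{description}
\item[(R1)] For all subspaces $V\subseteq\R^n$ and $Z\subseteq\R^t$, of dimensions $\ell$ and $d$,
\[
\tr(\Pi_Z\bM_V)\le C_0\Big(d+\frac{d\ell m}{t}+\frac{\ell n}{t}\Big).
\]
\item[(R2)] For all $\ell\le n$ and all integers $j\ge2$,
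\[
\Big(1-\frac1j\Big)\sqrt{\lambda_\ell}\le\sqrt{\frac{\ell}{t-1}}\,\big(\sqrt n+\sqrt m\big)+C_0\sqrt{\ln j}.
\]
\item[(R3)] If $m\le n$, then for every subspace $Z\subseteq\R^t$ at most $C_0\dim Z$ indices $i$ satisfy $\|\Pi_Z\bP_i\|>0.9$.
\end{description}
\end{definition}

Taking $d=1$ in (R1) gives
\begin{equation}\label{eq:load}
\lambda_\ell\le C_0\big(1+\ell m/t+\ell n/t\big).
\end{equation}
A \emph{Haar model} is obtained by drawing the isometries $\bP_i$ independently and uniformly, and then fixing them. For $t\ge2n$ it is regular with probability at least $1/2$ (Lemma~\ref{lem:haar}). The construction does not depend on $k$ or $\epsilon$.

\section{Theoretical results}\label{sec:results}

We first record what the load alone gives. We use the Gaussian form of the geometric Brascamp--Lieb inequality \cite{Ball,Barthe}; see also \cite[Theorem~1]{CDP}. If $\Pi_1,\dots,\Pi_m$ are orthogonal projections in $\R^t$ with $\sum_i\Pi_i\preceq\lambda\mathbf{I}$, and $h_i\ge0$ is a measurable function of $\Pi_i\bg$, then
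\begin{equation}\label{eq:BL}
\E\prod_ih_i\le\prod_i\big(\E h_i^\lambda\big)^{1/\lambda}.
\end{equation}
Let $X_i$ be a centered function of $\Pi_i\bg$ with values in an interval of length $w$. By \eqref{eq:BL} and Hoeffding's lemma, $\E e^{\theta\sum_iX_i}\le e^{m\lambda\theta^2w^2/8}$. Hence
\begin{equation}\label{eq:hoeffding}
\PP\Big[\Big|\sum_iX_i\Big|>\alpha m\Big]\le2\exp\Big(-\frac{2\alpha^2m}{\lambda w^2}\Big).
\end{equation}

\begin{lemma}\label{lem:spectral}
Every model has failure probability at most $2e^{-2\epsilon^2m/\lambda_k}$. If $k\le\min(m,n)$, then every model has $\lambda_k\ge k\max(m,n)/t$.
\end{lemma}

\begin{proof}
For the first claim apply \eqref{eq:hoeffding} with $\Pi_i=\bP_i\Pi_V\bP_i^\top$. For the second, $\tr\bM_V=km$ when $\dim V=k$, so $\lambda_k\ge km/t$. Next, for any set $T$ of rows,
\begin{equation}\label{eq:subset}
\Big\|\sum_{i\in T}\bP_i\bP_i^\top\Big\|\le\lambda_{|T|}.
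\end{equation}
Indeed, given a unit vector $\bu$, take $V=\operatorname{span}\{\bP_i^\top\bu:i\in T\}$. Then $\sum_{i\in T}|\bP_i^\top\bu|^2\le\bu^\top\bM_V\bu$. For $|T|=k$ the matrix in \eqref{eq:subset} has trace $kn$, so $\lambda_k\ge kn/t$.
\end{proof}

Lemma~\ref{lem:spectral} therefore cannot give an exponent above order $\epsilon^2tm/(nk)$. Our main theorem shows that the corresponding term of the true exponent is larger by a factor of at least $\epsilon^{-1}\ln k$.

\begin{theorem}\label{thm:main}
There are universal constants $c_0,c,C>0$ with the following property. Let $2\le k\le\min(m,n)$, $t\ge2n$, $b\ge0$ and $k^{-c_0}\le\epsilon\le1/4$. With $\Delta$ as in \eqref{eq:Delta}, put
\[
\cE=\min\big\{\epsilon^2m,\ \epsilon^2t/k,\ b+\Delta\big\}.
\]
Then
\[
\tfrac14e^{-C\cE}\le\delta^*\le5e^{-c\cE}.
\]
For $b=0$, every regular model attains the upper bound. If $0<\epsilon\le1/4$ is arbitrary, the same holds with $c,C$ depending only on $k$. In particular, for fixed $\epsilon$ it holds uniformly over all $2\le k\le\min(m,n)$.
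\end{theorem}

For fixed $\epsilon$ and $k\le m$ we have $\Delta\asymp tm\ln k/(nk)$. This identifies the budget at which recycling stops affecting the order of the exponent.

\begin{corollary}
Fix $0<\epsilon\le1/4$, and let $m\to\infty$ with $2\le k\le\min(m,n)$ and $t\ge2n$.
\begin{itemize}
\item If $b=0$, then $\delta^*=e^{-\Omega(m)}$ if and only if $t=\Omega(km+nk/\ln k)$.
\item If $b\ge m$, then $\delta^*=e^{-\Omega(m)}$ if and only if $t=\Omega(km)$.
\end{itemize}
\end{corollary}

When drift is the cheapest way to fail, we obtain the leading constant.

\begin{theorem}\label{thm:sharp}
Fix $0<\epsilon<1$ and let $b=0$. Suppose that $k\to\infty$, $k\le\min(m,n)$, $t\ge2n$ and $\Delta=o(\min\{m,t/k\})$. Then
\[
\ln(1/\delta^*)=(1+o(1))\,\frac tn\max\Big(1,\frac{\epsilon m}{k}\Big)\ln k,
\]
and every sequence of regular models attains this rate.
\end{theorem}

For instance, if $k=m$, $m\ln m=o(n)$ and $t=rn$ with $r\ge2$ fixed, then $\delta^*=m^{-r+o(1)}$ whatever the value of $\epsilon$. The failure probability decays only polynomially, and its exponent is the budget per input dimension.

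Once the arity exceeds $m$, the third term stops changing. The proof of this uses a different construction.

\begin{theorem}\label{thm:high}
There is a universal constant $C_1$ such that the following holds. Fix $0<\epsilon\le1/4$. Let $b=0$, $2\le m\le k\le n\le\exp(m^{1/10})$ and $t\ge C_1n$. Put $\cE'=\min\{m,\ t/k,\ (t/n)\ln m\}$. Then $\frac14e^{-C\cE'}\le\delta^*\le Ce^{-c\cE'}$, where $c,C$ depend only on $\epsilon$.
\end{theorem}

\section{Conclusions}

The reliability of a $\mathcal{P}$-model is limited by sampling noise, by dilation of the budget and by drift of the budget. In the ranges above these are the only limits, up to constant factors in the exponent. Additional coins remove the third limit but not the second. We have not determined the joint dependence on $\epsilon$ and $k$ when $\epsilon<k^{-c_0}$, nor the optimum for $n\le t<2n$. We also do not know whether a regular model can support fast matrix-vector multiplication.

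\begin{thebibliography}{99}
\bibitem{Ball} K. Ball. Volumes of sections of cubes and related problems. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math.\ 1376, 1989.
\bibitem{BRS} B. Barak, P. Raghavendra and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. In \emph{FOCS}, 2011.
\bibitem{Barthe} F. Barthe. On a reverse form of the Brascamp--Lieb inequality. \emph{Invent.\ Math.}, 134, 1998.
\bibitem{Spin} M. Bojarski, A. Choromanska, K. Choromanski, F. Fagan, C. Gouy-Pailler, A. Morvan, N. Sakr, T. Sarl\'os and J. Atif. Structured adaptive and random spinners for fast machine learning computations. In \emph{AISTATS}, 2017.
\bibitem{CP} E. Cand\`es and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Trans.\ Inform.\ Theory}, 57, 2011.
\bibitem{CEG} R. Canetti, G. Even and O. Goldreich. Lower bounds for sampling algorithms for estimating the average. \emph{Inform.\ Process.\ Lett.}, 53, 1995.
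\bibitem{CDP} W.-K. Chen, N. Dafnis and G. Paouris. Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Adv.\ Math.}, 280, 2015.
\bibitem{CF} K. Choromanski and F. Fagan. Fast nonlinear embeddings via structured matrices. arXiv:1604.07356, 2016.
\bibitem{CS} K. Choromanski and V. Sindhwani. Recycling randomness with structure for sublinear time kernel expansions. In \emph{ICML}, 2016.
\bibitem{DS} S. Dirksen and A. Stollenwerk. Fast binary embeddings with Gaussian circulant matrices: improved bounds. \emph{Discrete Comput.\ Geom.}, 60, 2018.
\bibitem{Eldan} R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab.\ Theory Related Fields}, 176, 2020.
\bibitem{FK} A. Frieze and R. Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 19, 1999.
\bibitem{GLSS} D. Gavinsky, S. Lovett, M. Saks and S. Srinivasan. A tail bound for read-$k$ families of functions. \emph{Random Structures Algorithms}, 47, 2015.
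\bibitem{KN} A. Korakitis and V. Nakos. Fast quantized Johnson--Lindenstrauss transforms. arXiv:2610.16289, 2026.
\bibitem{LSS} Q. Le, T. Sarl\'os and A. Smola. Fastfood: approximating kernel expansions in loglinear time. In \emph{ICML}, 2013.
\bibitem{MSW} S. Mahabadi, S. Silwal and T. Wagner. Random Fourier features in near-linear time. arXiv:2610.14751, 2026.
\bibitem{RR} A. Rahimi and B. Recht. Random features for large-scale kernel machines. In \emph{NIPS}, 2007.
\bibitem{SSS} J. Schmidt, A. Siegel and A. Srinivasan. Chernoff--Hoeffding bounds for applications with limited independence. \emph{SIAM J.\ Discrete Math.}, 8, 1995.
\bibitem{Tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found.\ Comput.\ Math.}, 12, 2012.
\bibitem{Zuc} D. Zuckerman. Randomness-optimal oblivious sampling. \emph{Random Structures Algorithms}, 11, 1997.
\end{thebibliography}

\newpage
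\appendix

\section{Proof of Theorem \ref{thm:main}}

We prove the three lower bounds, then the regularity of Haar models, and then the concentration estimates. The theorem is assembled at the end of the section.

\begin{lemma}(Sampling noise and dilation)\label{lem:easy}
Let $k\le n$ and $\epsilon\le1/4$. Every scheme, with any number of coins, has $\delta\ge\frac14\exp(-C\epsilon^2\min\{m,t/k\})$.
\end{lemma}

\begin{proof}
We use the Bretagnolle--Huber inequality: the two error probabilities of any test between laws $\mu$ and $\nu$ sum to at least $\frac12e^{-\mathrm{KL}(\mu\|\nu)}$.

The first bound follows the idea of \cite{CEG}. Cut $\R^n$ into $N$ parallel slabs of equal Gaussian measure. Give $F$ independent Bernoulli values on the slabs, all with mean $\frac12+\frac32\epsilon$ or all with mean $\frac12-\frac32\epsilon$. Then $F\in\cF_1$. As $N\to\infty$, comparing $\hL[F]$ with $\frac12$ distinguishes the two cases with error probabilities at most $\delta+o(1)$. Given the rows, this test reads at most $m$ of the Bernoulli values, so the divergence is at most $C\epsilon^2m$.

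For the second bound fix $V$ of dimension $k$. The variance of $\ln|\Pi_V\bx|$ is $\frac14\sum_{j\ge0}(k/2+j)^{-2}\le3/(2k)$. By Chebyshev's inequality, some interval of length $5/\sqrt k$ carries at least $3/4$ of its distribution. Divide this interval into $\lfloor1/(3\epsilon)\rfloor$ equal parts. One part, say $(h,h+\eta]$, has probability greater than $2\epsilon$, and $\eta\le30\epsilon/\sqrt k$.

Let $F_1$ and $F_2$ be the indicators of $\{\ln|\Pi_V\bx|\le h\}$ and $\{\ln|\Pi_V\bx|\le h+\eta\}$. Their means differ by more than $2\epsilon$. Since the rows are linear in the budget, $\hL[F_2]$ computed from $e^\eta\bg$ equals $\hL[F_1]$ computed from $\bg$. So $\hL[F_2]$ distinguishes $\mathcal{N}(0,\mathbf{I}_t)$ from $\mathcal{N}(0,e^{2\eta}\mathbf{I}_t)$ with error probabilities at most $\delta$. The divergence is $\frac t2(e^{-2\eta}-1+2\eta)\le t\eta^2$.
\end{proof}

\begin{lemma}(Drift)\label{lem:drift}
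For every $\gamma\in(0,1/10]$ there is $k_0(\gamma)$ with the following property. Let $k_0(\gamma)\le k\le n$, $1\le m'\le m$ and $w=\max(1,m'/k)$. For every model there is $F\in\cF_k$ with $\Lambda[F]\le k^{-\gamma}$ and
\[
\PP\Big[\sum_iF(\ba^i)\ge(1-\gamma)m'\Big]\ge\exp\big(-(1+C\gamma)\,rw\ln k\big).
\]
\end{lemma}

\begin{proof}
Put $k_1=\lceil8\gamma^{-3}\rceil$. For large $k$, the first $m'$ rows can be split into at most $k/k_1$ groups, each of size at most $(1+\gamma)k_1w$. Draw $\bu$ uniformly from the unit sphere of $\R^t$ and put $\mathbf{y}_i=\bP_i^\top\bu$. For each group $s$ consider the span of its vectors $\mathbf{y}_i$. If this span has dimension at most $k_1$, let $V_s$ be the span. Otherwise let $V_s$ be a uniformly random $k_1$-dimensional subspace of it.

The squared length of a $j$-dimensional projection of a uniform unit vector in $\R^N$ has mean $j/N$ and variance at most $2j/N^2$. Apply Chebyshev's inequality to $|\mathbf{y}_i|^2$ and then to $|\Pi_{V_s}\mathbf{y}_i|^2/|\mathbf{y}_i|^2$. Since $n\ge k_1$, a row $i$ of group $s$ satisfies
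\[
|\Pi_{V_s}\mathbf{y}_i|^2\ge\rho^2:=\frac{(1-\gamma)^2}{(1+\gamma)rw}
\]
except with probability $4/(\gamma^2k_1)\le\gamma/2$. Call such a row \emph{exposed}. Fix $\bu$ and the spaces $V_s$ so that at least $(1-\gamma/2)m'$ rows are exposed.

Let $F(\bx)$ be the indicator of $\max_s|\Pi_{V_s}\bx|\ge(1+\gamma)\sqrt{2\ln k}$. The spaces $V_s$ have total dimension at most $k$, so $F\in\cF_k$. For large $k$, Gaussian concentration gives
\[
\Lambda[F]\le k\exp\Big(-\tfrac12\big((1+\gamma)\sqrt{2\ln k}-\sqrt{k_1}\big)^2\Big)\le k^{-\gamma}.
\]

Now replace $\bg$ by $\bg+\theta\bu$, where $\theta=(1+2\gamma)\sqrt{2\ln k}/\rho$. An exposed row then has $F=1$ unless $|\Pi_{V_s}\bP_i^\top\bg|>\gamma\sqrt{2\ln k}$. The latter has probability at most $k_1/(2\gamma^2\ln k)\le\gamma/4$. By Markov's inequality, the event in the statement has probability at least $1/2$ under the shifted law. By the Neyman--Pearson lemma, its probability under the original law is at least $\PP[\langle\bg,\bu\rangle\ge\theta]$. For large $k$ this is at least $e^{-(1+\gamma)\theta^2/2}$, which gives the claim.
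\end{proof}

The next two lemmas use nets in the standard way; compare \cite{CP}.

\begin{lemma}\label{lem:net}
\begin{enumerate}
\item If $\bP$ is a uniformly random $t\times n$ isometry, then $\E e^{\langle\bP,\mathbf{B}\rangle}\le e^{3\|\mathbf{B}\|_F^2/(2t)}$ for every matrix $\mathbf{B}$.
\item Let $X$ be a random trilinear form on three normed spaces of total dimension $D$. Suppose that $\E e^{\theta X}\le e^{\theta^2\sigma^2/2}$ for all $\theta$ and all arguments in the unit balls. Then, with probability at least $1-e^{-s}$, the supremum of $X$ over the unit balls is at most $2\sigma\sqrt{2(3D+s)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Realize $\bP$ as the polar factor of a standard Gaussian $t\times n$ matrix $\mathbf{G}$. Then $\E[\mathbf{G}\mid\bP]=(\E\xi)\bP$, where $\xi$ is a uniformly chosen singular value of $\mathbf{G}$. We have $\E\xi^2=t$ and $\E\xi^4=t(t+n+1)$. By H\"older's inequality, $(\E\xi)^2\ge(\E\xi^2)^3/\E\xi^4\ge t/3$. The first claim now follows from Jensen's inequality.

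For the second claim take a $\frac16$-net in each unit ball. There are at most $13^D\le e^{3D}$ triples of net points, and the supremum is at most twice the maximum over them. Apply the union bound.
\end{proof}

\begin{lemma}\label{lem:haar}
There is a universal constant $C_0\ge48$ such that, for $t\ge2n$, a Haar model is regular with probability at least $1/2$.
\end{lemma}

\begin{proof}
\emph{(R1).} Fix $d,\ell\ge1$ and consider $X=\sum_i\langle\bP_i,\mathbf{U}\mathbf{W}_i\mathbf{Q}^\top\rangle$. Here $\mathbf{U}\in\R^{t\times d}$ and $\mathbf{Q}\in\R^{n\times\ell}$ carry the operator norm, and the tuple $(\mathbf{W}_i)$ carries the norm $(\sum_i\|\mathbf{W}_i\|_F^2)^{1/2}$. Taking the columns of $\mathbf{U}$ and $\mathbf{Q}$ to be orthonormal bases of $Z$ and $V$ shows that $\tr(\Pi_Z\bM_V)\le(\sup X)^2$. Apply Lemma~\ref{lem:net} with $\sigma^2=3/t$, $D=td+n\ell+md\ell$ and $s=3t$. The total failure probability over all $d,\ell$ is at most $t^2e^{-3t}<0.1$.

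\emph{(R2).} Let $N(\cdot)$ be the Euclidean norm of the $\ell$ largest singular values. This is a matrix norm, bounded by both $\|\cdot\|_F$ and $\sqrt\ell\,\|\cdot\|$. Let $\mathbf{A}(\bu)$ be the $m\times n$ matrix with rows $\bP_i^\top\bu$. Then $\sqrt{\lambda_\ell}=\sup_{|\bu|=1}N(\mathbf{A}(\bu))$.

For a fixed unit $\bu$, the rows of $\mathbf{A}(\bu)$ are distributed as the first $n$ coordinates of independent uniform unit vectors in $\R^t$. Hence $\kappa\mathbf{A}(\bu)$ is distributed as a conditional expectation of a standard Gaussian $m\times n$ matrix $\mathbf{G}$, where $\kappa=\E|\bg|\ge\sqrt{t-1}$. Jensen's inequality and Gaussian concentration give, for $\theta>0$,
\[
\E e^{\theta\kappa N(\mathbf{A}(\bu))}\le\E e^{\theta N(\mathbf{G})}\le e^{\theta\E N(\mathbf{G})+\theta^2/2}.
\]
Therefore
\begin{equation}\label{eq:fixedu}
\PP\big[\sqrt{t-1}\,N(\mathbf{A}(\bu))>\E N(\mathbf{G})+x\big]\le e^{-x^2/2}.
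\end{equation}
Also $\E N(\mathbf{G})\le\sqrt\ell\,\E\|\mathbf{G}\|\le\sqrt\ell(\sqrt m+\sqrt n)$. Take $x=\sqrt{12t\ln j}$ and a $\frac1j$-net of the sphere with at most $j^{3t}$ points. This proves (R2) outside an event of probability $n\sum_{j\ge2}j^{-3t}<0.1$.

\emph{(R3).} Here $m\le n\le t/2$. By enlarging $C_0$ we may assume that $t$ exceeds any given constant. Use \eqref{eq:fixedu} for a single row, for which $\E N(\mathbf{G})\le\sqrt n$. It gives $\PP[|\bP_i^\top\bu|>3/4]\le e^{-2c_1t}$ for a universal $c_1>0$. A $\frac1{10}$-net of the sphere of $\R^d$ with at most $21^d$ points then shows that, for fixed $\mathbf{U}\in\R^{t\times d}$ with $\|\mathbf{U}\|\le1$,
\begin{equation}\label{eq:angle}
\PP\big[\|\bP_i^\top\mathbf{U}\|>5/6\big]\le e^{-c_1t}\qquad\text{whenever }d\le c_1t/4.
\end{equation}
For larger $d$, (R3) is trivial once $C_0\ge4/c_1$. For $1\le d\le c_1t/4$, take a $\frac1{15}$-net of the matrices $\mathbf{U}$ with at most $31^{td}$ points, and put $L=\lceil10d/c_1\rceil$. The probability that some net point has $\|\bP_i^\top\mathbf{U}\|>5/6$ for $L$ different rows is at most $31^{td}m^Le^{-c_1tL}\le e^{-td}$. The sum over $d$ is below $0.1$. Since $\frac56+\frac1{15}=0.9$, this proves (R3).
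\end{proof}

The following lemma is the core of the upper bound. It replaces the load $\lambda_k$ by a much smaller number $\lambda$, at the price of a few rows on which rare events occur.

\begin{lemma}\label{lem:core}
Consider a regular model with $m\le n$. Let $\alpha>0$ and $\lambda\ge2C_0(1+km/t)$. Put
\[
d=\frac{2C_0k}{r\lambda},\qquad p=\frac{d}{\alpha^2r\lambda},
\]
and assume that $2C_0d\le\alpha m$. Let $F\in\cF_k$ depend only on $\Pi_V\bx$, where $\dim V\le k$. Then there are events $B_i$, determined by $\Pi_V\ba^i$ and of probability at most $p$, such that $Y=\frac1m\sum_i\mathbf{1}_{B_i}$ satisfies
\[
\PP\big[\,|\hL[F]-\Lambda[F]|>4\alpha+Y\,\big]\le4\exp\Big(-\frac{\alpha^2m}{C_0\lambda}\Big).
\]
\end{lemma}

\begin{proof}
For $W\subseteq\R^n$ let $\E_W$ denote conditional expectation given $\Pi_W\bx$. Let $\|\cdot\|_2$ be the $L_2$ norm under the standard Gaussian measure.

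\emph{Step 1: removing a part of low arity.} Put $v=d/(r\lambda)$ and start from $V_0=\{0\}$. As long as some $W\subseteq V$ with $\dim W\le d$ has $\|\E_W(F-\E_{V_0}F)\|_2^2>v$, replace $V_0$ by $V_0+W$. Each replacement increases $\|\E_{V_0}F\|_2^2$ by
\[
\|\E_{V_0+W}(F-\E_{V_0}F)\|_2^2\ge\|\E_W(F-\E_{V_0}F)\|_2^2>v.
\]
So there are at most $1/v$ replacements, and at the end $\dim V_0\le\min(k,r\lambda)$. Write $F_0=\E_{V_0}F$ and $H=F-F_0$. Then $|H|\le1$ and
\begin{equation}\label{eq:regular}
\|\E_WH\|_2^2\le v\qquad\text{for all }W\subseteq V\text{ with }\dim W\le d.
\end{equation}
By \eqref{eq:load}, $\|\bM_{V_0}\|\le C_0(1+km/t+\lambda)\le2C_0\lambda$. Since $\Lambda[F_0]=\Lambda[F]$, inequality \eqref{eq:hoeffding} gives
\begin{equation}\label{eq:part1}
\PP\big[|\hL[F_0]-\Lambda[F]|>\alpha\big]\le2e^{-\alpha^2m/(C_0\lambda)}.
\end{equation}

\emph{Step 2: the heavy directions of the budget.} Let $Z$ be spanned by the eigenvectors of $\bM_V$ with eigenvalue above $\lambda$. By (R1),
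\[
\lambda\dim Z\le\tr(\Pi_Z\bM_V)\le\tfrac\lambda2\dim Z+C_0k/r,
\]
so $\dim Z\le d$. For each row put $W_i=\Pi_V\bP_i^\top Z$ and $\phi_i=\E_{W_i}H$. Let $B_i=\{|\phi_i(\ba^i)|>\alpha\}$. Since $\dim W_i\le d$, \eqref{eq:regular} gives $\PP[B_i]\le v/\alpha^2=p$. Since $|\phi_i|\le1$,
\begin{equation}\label{eq:part2}
\Big|\frac1m\sum_i\phi_i(\ba^i)\Big|\le\alpha+Y.
\end{equation}

\emph{Step 3: the remainder.} Let $X_i=(H-\phi_i)(\ba^i)\in[-2,2]$, and let $W_i'$ be the orthogonal complement of $W_i$ in $V$. The space $\bP_iW_i'$ is orthogonal to $\bP_iW_i$ and, by the definition of $W_i$, to $Z$. Hence $\Pi_{W_i'}\ba^i$ is independent of the pair $(\Pi_{W_i}\ba^i,\Pi_Z\bg)$. Integrating it out turns $H$ into $\phi_i$, so $\E[X_i\mid\Pi_Z\bg]=0$.

Let $I$ be the set of rows with $\|\Pi_Z\bP_i\|\le0.9$. By (R3), the other rows contribute at most $2C_0d\le\alpha m$ to $|\sum_iX_i|$. Let the columns of $\mathbf{Q}$ be an orthonormal basis of $V$, and put $\mathbf{K}_i=\Pi_{Z^\perp}\bP_i\mathbf{Q}$. Given $\Pi_Z\bg$, the variable $X_i$ is a function of $\Pi_i\bg$, where $\Pi_i$ projects onto the range of $\mathbf{K}_i$. For $i\in I$ we have $\mathbf{K}_i^\top\mathbf{K}_i\succeq0.19\,\mathbf{I}$, and so
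\[
\sum_{i\in I}\Pi_i=\sum_{i\in I}\mathbf{K}_i(\mathbf{K}_i^\top\mathbf{K}_i)^{-1}\mathbf{K}_i^\top\preceq6\,\Pi_{Z^\perp}\bM_V\Pi_{Z^\perp}\preceq6\lambda\mathbf{I}.
\]
Apply \eqref{eq:hoeffding} in $Z^\perp$, conditionally on $\Pi_Z\bg$, to the rows in $I$. We obtain
\begin{equation}\label{eq:part3}
\PP\Big[\Big|\frac1m\sum_{i=1}^mX_i\Big|>2\alpha\Big]\le2e^{-\alpha^2m/(48\lambda)}.
\end{equation}
Since $F(\ba^i)=F_0(\ba^i)+\phi_i(\ba^i)+X_i$, the lemma follows from \eqref{eq:part1}, \eqref{eq:part2} and \eqref{eq:part3}.
\end{proof}

For rare events we can afford the full load, because their tail bounds gain a factor $\ln(1/p)$. The second bound below uses the binomial moment method of \cite{SSS}.

\begin{lemma}\label{lem:rare}
Let $B_i$ be events determined by $\Pi_V\ba^i$, where $\dim V\le k$, with $\PP[B_i]\le p\le y\le1$. Put $Y=\frac1m\sum_i\mathbf{1}_{B_i}$. Then, for every integer $1\le L\le ym$,
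\begin{align}
\PP[Y\ge y]&\le\exp\Big(-\frac{ym}{\lambda_k}\ln\frac{y}{ep}\Big),\label{eq:rare1}\\
\PP[Y\ge y]&\le(e/y)^L\,p^{L/\lambda_L}.\label{eq:rare2}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:BL}, $\E e^{\theta mY}\le\exp(mpe^{\lambda_k\theta}/\lambda_k)$ for $\theta\ge0$. Choosing $e^{\lambda_k\theta}=y/p$ gives \eqref{eq:rare1}. By \eqref{eq:BL} and \eqref{eq:subset}, any $L$ of the events occur together with probability at most $p^{L/\lambda_L}$. Thus $\E\binom{mY}{L}\le(em/L)^Lp^{L/\lambda_L}$. On the event $Y\ge y$ we have $\binom{mY}{L}\ge(ym/L)^L$, so Markov's inequality gives \eqref{eq:rare2}.
\end{proof}

The last lemma shows how to use coins.

\begin{lemma}\label{lem:coins}
Let $k\le n\le t$ and $2\log_2k\le b\le t$. There is a scheme with $b$ coins for which
\[
\delta\le2^{-b/2}+2\exp(-c\epsilon^2\min\{m,t/k\}).
\]
\end{lemma}

\begin{proof}
Draw $2^b$ independent Haar models. For any $k$ of them, with matrices $\bP_i^{(j)}$ for $j\le k$, consider
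\[
X=\sum_{j\le k}\sum_{i\le m}\langle\bu_j,\bP_i^{(j)}\mathbf{Q}\mathbf{w}_{j,i}\rangle,\qquad\bu_j\in\R^t,\ \mathbf{Q}\in\R^{n\times k},\ \mathbf{w}_{j,i}\in\R^k.
\]
Use the norms $\max_j|\bu_j|$, $\|\mathbf{Q}\|$ and $\max_j(\sum_i|\mathbf{w}_{j,i}|^2)^{1/2}$. Lemma~\ref{lem:net} applies with $\sigma^2=3k/t$, $D=k(t+n+km)$ and $s=kb$. There are at most $2^{kb}$ choices of $k$ models. So with positive probability all of them satisfy $\sup X\le Ck\sqrt{1+km/t}$. Fix such a list.

For every $V$ of dimension at most $k$ we have $\sup X\ge\sum_{j\le k}\|\bM_V^{(j)}\|^{1/2}$. Hence fewer than $k$ models of the list have $\|\bM_V\|>C^2(1+km/t)$. One of them is chosen with probability at most $k2^{-b}\le2^{-b/2}$. Apply \eqref{eq:hoeffding} to the others.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume first that $k^{-c_0}\le\epsilon\le1/4$. Then $k\ge4^{1/c_0}$, so by taking $c_0$ small we may assume that $k$ exceeds any given universal constant.

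\emph{Lower bound.} Lemma~\ref{lem:easy} accounts for the first two terms of $\cE$. For the third, apply Lemma~\ref{lem:drift} to one model of the list, with $\gamma=1/10$ and $m'=\lceil3\epsilon m\rceil$. On the event of that lemma the error is at least $2.7\epsilon-k^{-1/10}>\epsilon$. This model is chosen with probability $2^{-b}$, so $\delta\ge2^{-b}e^{-C\Delta}$.

\emph{Upper bound for $b=0$.} Take a regular model. If $m>n$ or $r\ge k$, then \eqref{eq:load} gives $\lambda_k\le2C_0(1+km/t)$, and Lemma~\ref{lem:spectral} suffices. So assume that $m\le n$ and $r<k$. Then $\lambda_k\le3C_0k/r$.

We apply Lemma~\ref{lem:core} with $\alpha=\epsilon/8$ and $\lambda=4C_0\epsilon^2m/\cE$. By the definition of $\cE$ we have $\lambda\ge4C_0\max(1,km/t)$. Since $k\le m$, we also have $\cE\le\Delta\le(rm/k)\ln k$. Hence $r\lambda\ge4C_0\epsilon^2k/\ln k$, and
\[
d\le\frac{\ln k}{\epsilon^2},\qquad p\le\frac{\ln^2k}{\epsilon^6k}\le k^{-1/2}.
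\]
The condition $2C_0d\le\alpha m$ holds because $m\ge k$. The lemma gives
\[
\PP\big[|\hL[F]-\Lambda[F]|>\epsilon\big]\le4e^{-c\cE}+\PP[Y\ge\epsilon/2].
\]
If $\epsilon m\ge k$, then \eqref{eq:rare1} bounds the last term by $\exp(-c\,r(\epsilon m/k)\ln k)=e^{-c\Delta}$.

If $\epsilon m<k$, then $\Delta=r\ln k$. Put $L=\lfloor\min(r,\epsilon m/2)\rfloor\ge1$. By \eqref{eq:load}, $\lambda_L\le3C_0$. Also $\ln(2e/\epsilon)\le3c_0\ln k$. For $c_0\le1/(36C_0)$, inequality \eqref{eq:rare2} therefore gives
\[
\PP[Y\ge\epsilon/2]\le\exp\Big(3c_0L\ln k-\frac{L\ln k}{6C_0}\Big)\le\exp\Big(-\frac{L\ln k}{12C_0}\Big).
\]
Since $L\ln k\ge\frac12\min(\Delta,\epsilon m/2)\ge\cE/4$, this case is complete as well.

\emph{Upper bound for $b>0$.} If $b\le3\Delta$, ignore the coins, which changes $\cE$ by a factor of at most $4$. Otherwise $\min(b,t)\ge2\log_2k$, and we apply Lemma~\ref{lem:coins} with $\min(b,t)$ coins.

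\emph{Arbitrary $\epsilon$.} Put $\cE_0=\epsilon^2\min\{m,t/k\}$. Since $\Delta\ge\epsilon^2m/k$, we have $\cE_0/k\le\cE\le\cE_0$. The lower bound follows from Lemma~\ref{lem:easy}. The upper bound follows from Lemma~\ref{lem:spectral}, because a regular model has $\lambda_k\le2kC_0(1+km/t)$.
\end{proof}

\section{Proofs of Theorem \ref{thm:sharp} and Theorem \ref{thm:high}}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For the lower bound on $\delta^*$, fix a small $\gamma$ and apply Lemma~\ref{lem:drift} with $m'=\lceil(1+2\gamma)\epsilon m\rceil$. For large $k$ the resulting error is at least $(1-\gamma)(1+2\gamma)\epsilon-k^{-\gamma}>\epsilon$. Hence $\ln(1/\delta^*)\le(1+C\gamma)\Delta$. Let $\gamma\to0$.

For the upper bound, take regular models. We have $\Delta\ge\epsilon(rm/k)\ln k$. So $\Delta=o(t/k)$ implies $m=o(n)$, and $\Delta=o(m)$ implies $k/r\to\infty$. Letting $j\to\infty$ slowly in (R2), we obtain
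\begin{equation}\label{eq:sharpload}
\lambda_\ell\le(1+o(1))\,\ell/r\qquad\text{whenever }\ell\le n\text{ and }\ell/r\to\infty.
\end{equation}

Fix $0<\alpha<\epsilon/4$, and put $y=\epsilon-4\alpha$ and $\lambda=\alpha^2m/(C_0\Delta)$. By assumption $\lambda/(1+km/t)\to\infty$. Also $r\lambda\ge\alpha^2k/(C_0\ln k)$. So Lemma~\ref{lem:core} applies with $d=O(\ln k)$ and $p=O(k^{-1}\ln^2k)$. Uniformly in $F$, it bounds the probability of an error above $\epsilon$ by $4e^{-\Delta}+\PP[Y\ge y]$.

By \eqref{eq:rare1} and \eqref{eq:sharpload},
\[
\PP[Y\ge y]\le\exp\Big(-(1-o(1))\,r\,\frac{ym}{k}\ln k\Big).
\]
Now take $L=\lceil r\sqrt{\ln k}\,\rceil$. Then $L=o(r\ln k)=o(m)$ and $L/r\to\infty$. By \eqref{eq:rare2} and \eqref{eq:sharpload},
\[
\PP[Y\ge y]\le\exp\big(-(1-o(1))\,r\ln k\big).
\]
The better of these two bounds is at most $\exp(-(1-o(1))(y/\epsilon)\Delta)$. Let $\alpha\to0$.
\end{proof}

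For arities above $m$ we first need a model with polynomially small failure probability. Let $C_1=\max(2,\lceil4/c_1\rceil)$, with $c_1$ as in \eqref{eq:angle}.

\begin{lemma}\label{lem:base}
Let $2\le M\le n$, $k\le n$ and $t'\ge C_1n$, with $n$ larger than a universal constant. There is a model with $M$ rows and budget $t'$ such that, for all $F\in\cF_k$ and $\alpha>0$,
\[
\PP\big[|\hL[F]-\Lambda[F]|>2\alpha\big]\le\frac{C\ln M\ln t'}{\alpha^2M}+2e^{-2\alpha^2\lfloor t'/k\rfloor}.
\]
\end{lemma}

\begin{proof}
Draw a Haar model. The maps $J_iF=F(\bP_i^\top\,\cdot)$ are isometries between Gaussian $L_2$ spaces and preserve Hermite degree. Let $\bar J$ be the expectation of $J_i$ over $\bP_i$. By rotation invariance, $\bar JF=\E[J_iF\mid|\bg|]$ for every value of $\bP_i$. Put $J=\frac1M\sum_iJ_i$ and $D=\lceil6\ln M\rceil$.

Polynomials of degree at most $D$ on $\R^{t'}$ form a space of dimension at most $(t'+1)^D$. By the matrix Hoeffding inequality \cite{Tropp}, with probability at least $0.9$ the restriction of $J-\bar J$ to degrees at most $D$ has norm at most $C\sqrt{D\ln t'/M}$.

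By \eqref{eq:angle}, with probability at least $0.9$ we also have $\|\bP_i^\top\bP_j\|\le5/6$ for all $i\ne j$. In degree $q$, the operator $J_i^*J_j$ is the $q$-th symmetric tensor power of $\bP_i^\top\bP_j$. So on degrees above $D$ we have $\|J\|^2\le1/M+(5/6)^D\le2/M$. Subtracting a conditional expectation does not increase the norm. Altogether, for some model, $\|JF-\bar JF\|_2^2\le C\ln M\ln t'/M$ for all $F\in\cF_k$. Chebyshev's inequality gives the first term.

Finally, $\bar JF$ is also the conditional expectation, given $|\bg|$, of an average of $\lfloor t'/k\rfloor$ independent copies of $F(\bx)$ built on disjoint groups of $k$ coordinates of $\bg$. Jensen's inequality and Hoeffding's lemma give the second term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
In this proof constants may depend on $\epsilon$. The lower bound follows from Theorem~\ref{thm:main} at arity $m$ and Lemma~\ref{lem:easy} at arity $k$.

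For the upper bound put $\alpha=\epsilon/6$ and let $h_0$ be a large constant. We may assume that $\cE'$, and hence $m$, is large in terms of $h_0$. We may also assume that $t\le mn$, since otherwise independent rows are available. Put
\[
L=\Big\lfloor\min\Big\{\frac{t}{C_1n},\frac{\cE'}{h_0}\Big\}\Big\rfloor,\qquad K=\Big\lfloor\frac mL\Big\rfloor,\qquad t'=\Big\lfloor\frac tL\Big\rfloor,\qquad h=\min\Big\{\ln m,\ K,\ \frac{t'}k\Big\}.
\]
Then $L\ge1$, $t'\ge C_1n$, $h\ge h_0-1$ and $Lh\ge c\cE'$. Our model consists of $L$ blocks of $K$ rows, each block with its own independent budget of size $t'$. The fewer than $L\le\alpha m$ remaining rows are arbitrary. A block \emph{fails} if its average differs from $\Lambda[F]$ by more than $4\alpha$. We claim that the blocks can be chosen so that, for every $F\in\cF_k$, their average failure probability $\bar p$ is at most $e^{-ch}$.

If $K\ge m^{1/4}$, let every block be the model of Lemma~\ref{lem:base} with $M=K$. Since $\ln t'\le2m^{1/10}$, we get $\bar p\le m^{-1/10}+2e^{-2\alpha^2\lfloor t'/k\rfloor}\le e^{-ch}$.

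If $K<m^{1/4}$, then $L\ge m^{3/4}/2$. Take the model of Lemma~\ref{lem:base} with $M=\lceil m^{1/4}\rceil$. Draw $L$ lists, each of $K$ independent uniform indices from $\{1,\dots,M\}$. For a fixed vector $\phi\in[0,1]^M$, the average of $\phi$ over a list misses its full average by more than $\alpha$ with probability at most $q=2e^{-2\alpha^2K}$. By the Chernoff bound, the number of such lists exceeds $2qL+x$ with probability at most $e^{-x}$. Round $\phi$ to multiples of $\alpha/2$ and take a union bound with $x=CM$. This fixes lists such that, for every $\phi$, at most $2qL+CM$ of them miss by more than $2\alpha$.

Each block applies the rows named in its own list to its own budget. All budgets have the same law, so $\bar p$ may be computed as if they were equal. Taking $\phi_i=F(\bP_i^\top\bg)$, we find
\[
\bar p\le m^{-1/10}+2e^{-2\alpha^2\lfloor t'/k\rfloor}+2q+CM/L\le e^{-ch}.
\]
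This proves the claim.

An overall error above $\epsilon=6\alpha$ requires at least $\alpha L$ blocks to fail. The blocks are independent, so this has probability at most $(e\bar p/\alpha)^{\alpha L}\le e^{-cLh}\le e^{-c\cE'}$.
\end{proof}

\end{document}
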